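# ON UNIVERSALITY OF CONSTRAINT MATRICES IN SEMIDEFINITE PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

In linear programming, the constraint matrix alone limits how the central path can react to the right hand side and the objective. Sturm and Zhang showed by examples that the underlying bound fails in semidefinite programming. We ask what a fixed constraint matrix $A$ can still exclude, for programs with a single semidefinite block. Suppose that two choices of the data lead to unique, strictly complementary solutions whose ranks differ by at least $k^\alpha$, where $k\ge2$ and $\alpha$ is an absolute constant. We prove that every constraint system of order $k$ is then a minor of $A$. Consequently, every strictly feasible semidefinite program of order $k$ is a limit of programs with constraint matrix $A$, viewed through a fixed linear map. The convergence includes the central path and its derivatives with respect to the data. After passing to minors, the rank condition is also necessary, up to the value of the exponent. For the diagonal constraints of the max-cut relaxation of order $n$ one can take $k$ of order $\sqrt n$, and no constraint matrix allows a larger order. For rational $A$ with a rank difference of $k^{3\alpha}$, we obtain a nonuniform reduction of all strictly feasible integer programs of order $k$ to programs with matrix $A$, using a number of arithmetic operations polynomial in $n$.

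**Key words:** semidefinite programming, central path, sensitivity, optimal rank, minors.

**AMS subject classification:** 90C22, 90C31, 15A69.

## 1 Introduction

Much of the behavior of a linear program is settled by its constraint matrix $A$. The pseudo projections $DA^{\rm T}(ADA^{\rm T})^{-1}A$ are bounded over all positive diagonal matrices $D$; see Stewart [19] and Todd [22]. They are the derivatives of the central path with respect to the right hand side, so one number depending on $A$ bounds the sensitivity of all instances. Tardos [21] and Vavasis and Ye [25] gave algorithms whose operation counts also depend on $A$ only. These counts are polynomial for combinatorial matrices and, by Todd, Tunçel and Ye [23], for typical random matrices, whatever the right hand side and the objective.

Sturm and Zhang [20] examined this picture for semidefinite programming (SDP). They proved that the pseudo projections converge along each central path, under the Slater and strict complementarity conditions. They also gave a constraint matrix with unbounded pseudo projections, and another for which the central optimal solution is discontinuous in the right hand side. Those matrices were built for the purpose. One could still hope that a natural or a random constraint matrix admits only a restricted kind of behavior, on which a sensitivity theory or a Vavasis–Ye algorithm might rest.

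To study this question we use the limits of scaled constraint spaces, which are briefly considered in [20, Section 3]. In linear programming, extreme scalings delete or contract variables, and a matrix has finitely many such minors. In SDP one can delete and contract arbitrary directions, so minors come in continuous families. We call $A$ *$k$-universal* if all constraint systems of order $k$ occur among its minors.

We show that universality is governed by a very coarse form of sensitivity, that of the optimal rank. Consider the instances with matrix $A$ that have a unique and strictly complementary solution pair. The *spread* of $A$ is the difference between the largest and the smallest rank of their primal solutions. Our main result, for programs with one semidefinite block, is the following.

> *There is an absolute constant $\alpha$ such that, for $k\ge2$, every constraint matrix with spread at least $k^\alpha$ is $k$-universal.*

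Nothing else is assumed about $A$, and the bound involves neither its order nor its number of rows. A $k$-universal matrix reproduces the parametric central paths of all strictly feasible programs of order $k$, to any accuracy on compact parameter sets. Thus either the optimal rank is almost independent of the data, or $A$ inherits the sensitivity of every smaller program. For rational $A$ we derive a similar transfer of arithmetic complexity.

The range of optimal ranks for generic constraints is known from Pataki [15], Alizadeh, Haeberly and Overton [1], and Nie, Ranestad and Sturmfels [14]. For completion problems its lower end is the generic completion rank; see Blekherman and Sinn [4]. De Carli Silva and Tunçel [8] studied the failure of strict complementarity for the max-cut constraints, and Pataki [16] parametrized all instances with this failure. Permenter and Parrilo [17] reduce a given instance exactly to a smaller one. Eisenberg-Nagy, Laurent and Varvitsiotis [10] relate low optimal ranks over the elliptope to graph minors. We know of no earlier result that determines which programs an arbitrary fixed constraint matrix contains.

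In form, our theorem resembles the grid theorem of Robertson and Seymour [18], in the polynomial version of Chekuri and Chuzhoy [7]. The closest algebraic results are the universality theorems for tensors of high strength of Kazhdan and Ziegler [13] and Bik, Danelon, Draisma and Eggermont [3]. For quadratic forms these require all ranks to be large compared with the number of forms. That case is Lemma 3.3(a) below. Constraint matrices, however, may have rank one, and there may be of order $n^2$ of them. We also borrow ideas from Tutte [24], Galligo [12], Brešar and Šemrl [6], and Cohen and Moshkovitz [9], as indicated where they are used.

**Organization of the paper.** Section 2 defines minors and the spread, and states the main theorem. Section 3 proves it. Section 4 translates minors into limits of central paths and derives the complexity statement. Section 5 is a discussion, and the examples are collected in the Appendix.

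## 2 Semidefinite programs and their minors

Write $\ell(n)=n(n+1)/2$, and let $\mathcal S^n$ be the space of real symmetric $n\times n$ matrices, of dimension $N=\ell(n)$. For a surjective linear map $A:\mathcal S^n\to\mathbb R^m$, consider

$$\text{minimize } C\bullet X\quad\text{subject to } AX=b,\ X\succeq0 .$$

Put $L=\operatorname{Ker}A$ and choose $B$ with $AB=b$. The primal and dual feasible solutions are the positive semidefinite matrices $X\in B+L$ and $Z\in C+L^\perp$. The instance is *strictly feasible* if both affine spaces contain positive definite matrices. In that case $v_L(B,C)$ denotes its optimal value. For $\mu>0$ we write $X_L(B,C,\mu)$ for the primal part of the unique feasible pair with $XZ=\mu I$.

We need to pass to subspaces and quotients of $\mathbb R^n$. Let $V$ be a real vector space of dimension $n$, and let $S^2V$ be the space of symmetric tensors. An element $X\in S^2V$ is a linear map $V^*\to V$ and also a quadratic form $X(\varphi,\varphi)$ on $V^*$. We write
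$$xy=\tfrac12(xy^{\rm T}+yx^{\rm T}),\qquad FE=\operatorname{span}\{xy\mid x\in F,\ y\in E\}.$$
Thus $S^2E$ consists of the tensors with range in $E$. The quotient map $\pi:V\to V/F$ induces the map $X\mapsto\pi X\pi^{\rm T}$, whose kernel is $FV$. *Generic* means outside a proper algebraic subset.

**Definition 2.1** *Let $L\subseteq S^2V$ be a subspace. Its restriction to $E\subseteq V$ is $L|E=L\cap S^2E$. Its contraction by $F\subseteq V$ is its image $L/F$ in $S^2(V/F)$. A minor of $L$ is a space obtained by a sequence of these operations and an isomorphism of the underlying vector space. We call $L$ $k$-universal if every subspace of $\mathcal S^k$ is a minor of $L$.*

We apply these terms to $A$ through its kernel. Duality interchanges the two operations:
$$(L|E)^\perp=L^\perp/E^\perp,\qquad (L/F)^\perp=L^\perp|F^\perp .$$
Hence $L$ is $k$-universal if and only if $L^\perp$ is. Define
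$$r_+(L)=\max\{\dim E\mid L|E=0\},\qquad r_-(L)=\min\{\dim F\mid L/F=S^2(V/F)\}.$$
Generic subspaces of these dimensions have the stated properties, and $r_\pm(L^\perp)=n-r_\mp(L)$.

**Lemma 2.1** *We have $r_-(L)\le r_+(L)$. If $L\subseteq L'$, then*
$$0\le r_\pm(L)-r_\pm(L')\le\dim L'-\dim L .$$

**Proof.** Let $e=r_+(L)$; we may assume $e<n$. Every $E$ of dimension $e+1$ carries a nonzero $X\in L|E$, and $X(\varphi,\varphi)\ne0$ for almost all $\varphi\in E^*$. So $(L|E)/F\neq0$ for almost all flags $F\subset E$ with $\dim F=e$. By Fubini's theorem, for some $F$ this holds with $E=F+\mathbb Rv$ for almost all $v$. Then $L/F$ contains almost all squares, and so it equals $S^2(V/F)$.

Monotonicity is clear. If $L|E=0$, then $\dim(L'|E)\le\dim L'-\dim L$. Restricting a nonzero space to a generic hyperplane lowers its dimension. This gives the bound for $r_+$, and duality gives it for $r_-$. **Q.E.D.**

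We call $\operatorname{spr}(L)=r_+(L)-r_-(L)$ the *spread*. The next proposition shows that this agrees with the introduction.

**Proposition 2.1** *An integer $r$ is the primal rank of an instance with a unique, strictly complementary optimal pair if and only if $r_-(L)\le r\le r_+(L)$.*

**Proof.** Let $(X,Z)$ be a strictly complementary optimal pair, and let $F$ be the range of $X$. The primal optimal solutions are the positive semidefinite elements of $X+L|F$. Since $X$ is definite on $F$, it is unique exactly when $L|F=0$. Dually, $Z$ is unique exactly when $L/F=S^2(V/F)$. These conditions force $r_-\le\dim F\le r_+$. Conversely, a generic $F$ with dimension in this interval satisfies both. It remains to take $B\succeq0$ with range $F$ and $C\succeq0$ with kernel $F$. **Q.E.D.**

**Theorem 2.1** *There is an absolute constant $\alpha$ such that, for all $k\ge2$ and all $n$, every subspace $L\subseteq\mathcal S^n$ with $\operatorname{spr}(L)\ge k^\alpha$ is $k$-universal.*

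Let $u(L)$ be the largest $k$ for which $L$ is $k$-universal, and let the *width* $w(L)$ be the largest spread of a minor of $L$. These two numbers are polynomially equivalent.

**Corollary 2.1** *For every $L$,*
$$(\sqrt2-1)\,u(L)-4\le w(L)<(u(L)+2)^\alpha .$$

**Proof.** The upper bound is Theorem 2.1 applied to the minors of $L$. For the lower bound see Example 2 in the Appendix. **Q.E.D.**

For the two most common kinds of constraints we can determine the order of $u(L)$.

**Proposition 2.2** *Let $p=\min\{n,m,N-m\}$. Every $A$ satisfies $u(L)\le2\sqrt p$, and a generic $A$ satisfies $u(L)\ge\frac13\sqrt p-3$. The constraint matrix $AX=\operatorname{diag}X$ is $k$-universal whenever $n\ge\ell(k+1)$.*

**Proof.** See Examples 1 and 2 in the Appendix. **Q.E.D.**

## 3 Sensitivity of the rank and universality

We first treat the case where the *ratio* $r_+/r_-$ is large. The remainder of the section converts a large *difference* into a large ratio in some minor.

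**Lemma 3.1** *If $r_+(L)\ge(k+1)\,r_-(L)>0$, then $L$ is $k$-universal.*

**Proof.** Contract $r_-(L)$ generic lines, one after another. The result is a full space, for which $r_+=0$. So one of the steps lowers $r_+$ by at least $k+1$. After passing to a minor we may assume that it is the first step, the contraction of a line $\mathbb Rf$.

Since $f$ is generic, it lies in a subspace $E$ with $\dim E=r_+(L)$ and $L|E=0$. The space $\bar L=(L/f)|(E/f)$ satisfies
$$r_-(\bar L)\le r_+(\bar L)\le r_+(L/f)\le\dim(E/f)-k .$$
Hence there is $F$ with $f\in F\subseteq E$ and $\dim E/F=k$ such that $\bar L$ maps onto $S^2(E/F)$.

Fix a complement $H$ of $E$. The elements of $\bar L$ are the images of the elements $X_E+fh$ of $L$ with $X_E\in S^2E$ and $h\in H$. We can therefore choose, linearly in $W\in S^2(E/F)$, an element
$$X(W)=X_E(W)+f\,h(W)\in L$$
such that $X_E(W)$ has image $W$.

Let $L'\subseteq S^2(E/F)$ be any subspace. Restrict $L$ to $E+h(L')$, contract $f$, restrict to $E/f$, and contract $F/f$. The resulting minor consists of the images of $X_E$, over all $X=X_E+f\,h(W)\in L$ with $W\in L'$. For such an $X$ we have $X-X(W)\in L|E=0$. So the minor equals $L'$. **Q.E.D.**

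Call a space *$K$-rich* if it or its orthogonal complement has $r_-\le1$ and $r_+\ge K$. By Lemma 2.1, the equality $L+J=L'+J$ implies $|r_\pm(L)-r_\pm(L')|\le\dim J$. Lemma 3.1 therefore has the following robust form.

**Corollary 3.1** *Suppose that $L+J=L'+J$, that $L'$ is $K$-rich, and that $K\ge(k+2)(\dim J+1)$. Then $L$ is $k$-universal.*

The next lemma is a known fact about locally linearly dependent operators; see [6].

**Lemma 3.2** *Let $u_1,\dots,u_q$ be linear maps with a common domain and target, such that every nontrivial linear combination has rank at least $R$. Let $U$ be a subspace of the target with $\dim U+q\le R$. Then for some $x$ the vectors $u_1(x),\dots,u_q(x)$ are independent modulo $U$.*

**Proof.** Work modulo $U$, where all the ranks are at least $q$. Choose $x$ so that the span of the $u_a(x)$ has maximal dimension. If this dimension is less than $q$, then some nontrivial combination $u$ has $u(x)=0$, and some $u(x')$ lies outside the span. Since $u(x+\epsilon x')=\epsilon u(x')$, the dimension is larger at $x+\epsilon x'$ for small $\epsilon\ne0$. This is a contradiction. **Q.E.D.**

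**Lemma 3.3** *The following spaces are $K$-rich.*

*(a) A space of dimension $q\ge\ell(K)$ whose nonzero elements all have rank at least $Kq$.*

*(b) The span of $Z_1,\dots,Z_{\ell(K)}\in S^2V$, provided that $Z_i\notin U_{i-1}V$ for each $i$. Here $U_i$ is the sum of the ranges of $Z_1,\dots,Z_i$, and $U_0=0$.*

*(c) The space of matrices of order $\ell(K)$ with zero diagonal.*

**Proof.** In (a) and (b) we find $\varphi\in V^*$ such that $X\mapsto X\varphi$ is injective on the space. This gives $r_+\ge n-1$. We also find a contraction onto $\mathcal S^K$, which gives $r_-\le n-K$.

(a) Let $X_1,\dots,X_q$ be a basis. Repeated use of Lemma 3.2 gives $\varphi_1,\dots,\varphi_K$ such that all $Kq$ vectors $X_a\varphi_i$ are independent. Take $\varphi=\varphi_1$. At this point the map
$$(\varphi_1,\dots,\varphi_K)\longmapsto\big([X_a(\varphi_i,\varphi_j)]_{i,j}\big)_{a\le q}\in(\mathcal S^K)^q$$
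has a surjective derivative. Its image contains an open set, and hence a $q$-tuple that spans $\mathcal S^K$.

(b) The range of $Z_i$ is not contained in $U_{i-1}$. So for generic $\varphi$ we have $Z_i\varphi\in U_i\setminus U_{i-1}$ for every $i$, and these vectors are independent.

Choose $\varphi_i\in U_{i-1}^\perp$ with $Z_i(\varphi_i,\varphi_i)\ne0$. Then $Z_i\varphi_j=0$ for $j>i$. Choose $a_1,\dots,a_{\ell(K)}\in\mathbb R^K$ whose squares form a basis of $\mathcal S^K$, and put $\pi=\sum_it^ia_i\varphi_i^{\rm T}$. We obtain
$$\pi Z_i\pi^{\rm T}=t^{2i}\big(Z_i(\varphi_i,\varphi_i)\,a_ia_i^{\rm T}+O(1/t)\big),$$
and these matrices span $\mathcal S^K$ for large $t$.

(c) The orthogonal complement consists of the diagonal matrices, which is an instance of (b). **Q.E.D.**

We measure how far a space is from being trivial by
$$\operatorname{cov}(L)=\min\{\dim U+\dim J\mid L\subseteq UV+J\}.$$
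This number is subadditive with respect to sums of spaces. If $L\subseteq UV+J$ contracts onto $\mathcal S^d$ and $d\ge\dim U$, then $\ell(d-\dim U)\le\dim J$. Therefore
$$\operatorname{cov}(L)<d\quad\Longrightarrow\quad\text{no contraction of } L \text{ equals }\mathcal S^d. \tag{3.1}$$
In the next two lemmas, *polynomially bounded* means bounded by an absolute polynomial in $k$ and $j$. In particular, the bounds do not depend on the dimension of $P$.

**Lemma 3.4** *Let $J\subseteq S^2P$ be a subspace of dimension $j$, and let $\mathcal X\subseteq S^2P$ be a set. Suppose that $J+\operatorname{span}\mathcal X'$ is not $k$-universal for any finite $\mathcal X'\subseteq\mathcal X$. Then $\operatorname{cov}(\operatorname{span}\mathcal X)$ is polynomially bounded.*

**Proof.** Put $K=(k+2)(j+1)$, $q=\ell(K)$ and $R=Kq$. Let $\mathcal X_0\subseteq\mathcal X$ be a maximal independent subset whose span contains no nonzero element of rank less than $R$. By Lemma 3.3(a) and Corollary 3.1, it has fewer than $q$ elements. By maximality, each $X\in\mathcal X$ has a representative $Z(X)\in X+\operatorname{span}\mathcal X_0$ of rank less than $R$.

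Put $K'=(k+2)(j+q)$. Choose $X_1,X_2,\dots\in\mathcal X$ for as long as possible, such that $Z_i=Z(X_i)$ lies outside $U_{i-1}P$, in the notation of Lemma 3.3(b). Suppose that we reach $\ell(K')$ elements. Apply Corollary 3.1 with $J+\operatorname{span}\mathcal X_0$ in the role of $J$. It shows that
$$J+\operatorname{span}(\mathcal X_0\cup\{X_1,\dots,X_{\ell(K')}\})$$
is $k$-universal, contrary to the hypothesis.

So the process stops earlier, and all $Z(X)$ lie in $UP$ for some $U$ with $\dim U\le\ell(K')R$. Hence $\operatorname{cov}(\operatorname{span}\mathcal X)\le\ell(K')R+q$. **Q.E.D.**

A *staircase* in $F\otimes H$ is a subspace of the form
$$\Gamma_\nu=\operatorname{span}\{f_a\otimes h_b\mid b\le\nu_a\},\qquad \nu_1\ge\nu_2\ge\cdots\ge0,$$
for some bases $(f_a)$ of $F$ and $(h_b)$ of $H$. We identify $\nu$ with its diagram of cells $(a,b)$. The next lemma extends Lemma 3.4 from independent elements to independent bilinear maps. Its second step differentiates a rank condition to obtain a decomposition, a method used for partition rank in [9].

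**Lemma 3.5** *Let $J\subseteq S^2P$ have dimension $j$, and let $T_s:F_s\otimes H_s\to S^2P$ be finitely many linear maps. Suppose that $J+\sum_sT_s(\Gamma_s)$ is not $k$-universal for any choice of staircases $\Gamma_s\subseteq F_s\otimes H_s$. Then $\operatorname{cov}\big(\sum_sT_s(F_s\otimes H_s)\big)$ is polynomially bounded.*

**Proof.** Put $F=\bigoplus F_s$, $H=\bigoplus H_s$ and $T(f,h)=\sum_sT_s(f_s\otimes h_s)$. For $Y\in S^2P^*$ define the bilinear form
$$\beta_Y(f,h)=Y\bullet T(f,h).$$
It is block diagonal with respect to $s$.

*Step 1: many forms $\beta_Y$ have low rank.* Fix $f\in F$, and let $\mathcal X$ consist of all $T_s(f_s\otimes h)$ with $h\in H_s$. Any subset of $\mathcal X$ spans a space $\sum_sT_s(f_s\otimes H_s')$, and each $f_s\otimes H_s'$ is a staircase. So Lemma 3.4 applies. Together with the symmetric argument, it gives a polynomially bounded $d$ such that
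$$\operatorname{cov}T(f,H)<d,\qquad\operatorname{cov}T(F,h)<d\qquad\text{for all } f,h. \tag{3.2}$$
We may assume that $\dim P\ge d$. Put $q=\ell(d)$.

Let $\psi:\mathbb R^d\to P^*$ be injective. By (3.1) and (3.2), for every $f$ there is a nonzero $y\in\mathcal S^d$ with $\beta_{\psi y\psi^{\rm T}}(f,\cdot)=0$. By Lemma 3.2, there is a nonzero $y\in\mathcal S^d$ for which $\beta_{\psi y\psi^{\rm T}}$ has rank less than $q$.

Choose $y=y(\psi)$ semialgebraically. A semialgebraic map is analytic on a dense open set [5]. We may therefore fix $\psi_0$ near which $y$ is analytic and this rank has a constant value $\rho<q$.

*Step 2: a decomposition of $T$.* Put $y_0=y(\psi_0)$ and choose $e\in\mathbb R^d$ with $\gamma=e^{\rm T}y_0e\ne0$. For $\varphi\in P^*$ let $\psi_t=\psi_0+t\varphi e^{\rm T}$. The $\varphi$ for which $y(\psi_t)$ has zero derivative at $t=0$ form a subspace $\Phi$ of codimension at most $q$. For $\varphi\in\Phi$,
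$$y(\psi_t)=y_0+t^2y_2(\varphi)+O(t^3),$$
where $y_2$ is quadratic in $\varphi$. Hence $Y_t=\psi_ty(\psi_t)\psi_t^{\rm T}$ has the expansion
$$Y_t=Y_0+tY_1(\varphi)+t^2Y_2(\varphi)+O(t^3),\qquad Y_2(\varphi)=\gamma\,\varphi\varphi^{\rm T}+\psi_0y_2(\varphi)\psi_0^{\rm T},$$
with $Y_1$ linear in $\varphi$.

Let $F^0$ and $H^0$ be the left and right kernels of $\beta_{Y_0}$. Choose complements $F^1$ and $H^1$, of dimension $\rho$, that respect the blocks $s$. Superscripts on $\beta$ will refer to these splittings. Since $\beta_{Y_t}$ has rank $\rho$, its Schur complement vanishes:
$$\beta^{00}_{Y_t}=\beta^{01}_{Y_t}\big(\beta^{11}_{Y_t}\big)^{-1}\beta^{10}_{Y_t}.$$
Comparing the coefficients of $t^2$ gives
$$\beta^{00}_{Y_2(\varphi)}=\beta^{01}_{Y_1(\varphi)}\big(\beta^{11}_{Y_0}\big)^{-1}\beta^{10}_{Y_1(\varphi)}. \tag{3.3}$$

Quadratic forms on $\Phi$ are elements of $S^2\bar P$, where $\bar P=P/\Phi^\perp$. Let $J_0\subseteq S^2\bar P$ be spanned by the $q$ entries of $y_2$. Evaluate (3.3) at $f\in F^0\cap F_s$ and $h\in H^0\cap H_s$. In $S^2\bar P$ we obtain
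$$T(f,h)\equiv\sum_{a=1}^{\rho_s}u_{sa}(f)\,v_{sa}(h)\pmod{J_0}. \tag{3.4}$$
Here $u_{sa}$ and $v_{sa}$ are linear maps into $\bar P$, and $\rho_s$ is the rank of block $s$ of $\beta_{Y_0}$. Thus $\sum_s\rho_s<q$.

*Step 3: removing the products.* Put $K=(k+2)(j+q+1)$, $p=\ell(K)$ and $R=2pq$. Suppose that, for some $s$, a nontrivial combination of the $u_{sa}$ has rank less than $R$. A change of basis in the index $a$, with the dual change for the $v_{sa}$, makes this combination $u_{s1}$. Contracting its range removes one product from (3.4). We proceed in the same way for the $v_{sa}$, always measuring ranks in the current quotient. The process stops after fewer than $q$ contractions.

Suppose that products remain in some block $s$. Repeated use of Lemma 3.2 gives $f_1,\dots,f_p\in F^0\cap F_s$ and $h_1,\dots,h_p\in H^0\cap H_s$ such that all the vectors $u_{sa}(f_i)$ and $v_{sa}(h_i)$ are independent. Map the current quotient onto $\mathbb R^p$ by sending both $u_{s1}(f_i)$ and $v_{s1}(h_i)$ to the unit vector $e_i$, and the other listed vectors to zero. Then $T(f_i,h_l)$ becomes $e_ie_l$, modulo the image of $J_0$.

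The space $\Gamma=\operatorname{span}\{f_i\otimes h_l\mid i<l\}$ is a staircase, as one sees by reversing the order of the $h_l$. So a contraction of $J+T_s(\Gamma)$ agrees with the space of zero-diagonal matrices of order $p$, modulo a space of dimension at most $j+q$. By Lemma 3.3(c) and Corollary 3.1 it is $k$-universal, contrary to the hypothesis.

Hence no products remain, and the span of $T(F^0,H^0)$ has $\operatorname{cov}\le q+qR+q$. The whole image of $T$ is spanned by this space, $\rho$ spaces $T(f,H)$ and $\rho$ spaces $T(F,h)$. By (3.2) it has $\operatorname{cov}\le2q+qR+2qd$. **Q.E.D.**

It remains to produce such bilinear maps from the spread. Step 2 of the next proof is a staircase version of Tutte's linking theorem [24]. It uses the standard argument for generic initial spaces; see [12] and [11, Section 15.9].

**Lemma 3.6** *Let $g=\operatorname{spr}(L)\ge1$. There are a space $P$ of dimension $g$ and a chain*
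$$0=L_0\subseteq L_1\subseteq\dots\subseteq L_p=S^2P,\qquad p\le2\log_2g+2,$$
*with the following property. For each $t<p$ there are linear maps $T_s:F_s\otimes H_s\to S^2P$ such that*
$$L_{t+1}=L_t+\sum_sT_s(F_s\otimes H_s),$$
*and $L_t+\sum_sT_s(\Gamma_s)$ is a minor of $L$ for all staircases $\Gamma_s\subseteq F_s\otimes H_s$.*

**Proof.** Take a generic flag $F\subseteq E$ with dimensions $r_-(L)$ and $r_+(L)$. Write $E=F\oplus P$ and $V=E\oplus H$, and identify $FH$ with $F\otimes H$.

An element $X$ of $L\cap(S^2E+FH)$ has components in $FE$, $S^2P$ and $FH$. Its last component determines it, because $L|E=0$. Let $\mathcal N\subseteq F\otimes H$ be the space of these last components. Let $T:\mathcal N\to S^2P$ assign to each of them the $S^2P$-component of $X$. The map $T$ is onto, because $L+FV=S^2V$. Put $\mathcal N_0=\operatorname{Ker}T$.

*Step 1: $T(\mathcal N\cap\Gamma)$ is a minor for every staircase $\Gamma$.* This space consists of the $S^2P$-components of $L\cap(S^2E+\Gamma)$. We show that such a space is a minor for any $L$, by induction on $\dim F+\dim H$.

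If $F\ne0$ and the first row of $\Gamma$ is full, then $f_1V\subseteq S^2E+\Gamma$, and we contract $f_1$. Otherwise, unless $F=H=0$, the last column of $\Gamma$ is empty, and we restrict to the span of $E$ and the other basis vectors of $H$. Neither operation changes the space in question.

*Step 2: two nearby staircases.* Take generic bases of $F$ and $H$, and order the cells row by row. Call $(a,b)$ *dependent* if $f_a\otimes h_b$ lies in the span of $\mathcal N$ and the earlier cells.

For generic bases, the linear dependence of a set of cells modulo $\mathcal N$ is unaffected by permutations of the rows or of the columns. Let $(a,b)$ be dependent. Interchanging columns $b$ and $b+1$ shows that $(a,b+1)$ is dependent. Interchanging rows $a$ and $a+1$ shows that $(a+1,b)$ is dependent. So the remaining cells form a diagram $\nu$. The same construction for $\mathcal N_0$ gives a diagram $\lambda\supseteq\nu$, and
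$$\Gamma_\nu\oplus\mathcal N=\Gamma_\lambda\oplus\mathcal N_0=F\otimes H,\qquad|\lambda\setminus\nu|=\ell(g).$$

Extend $T$ to $F\otimes H$ by letting it vanish on $\Gamma_\nu$. For every staircase $\Gamma\supseteq\Gamma_\nu$, with respect to any bases, we have $T(\Gamma)=T(\mathcal N\cap\Gamma)$. This is a minor by Step 1. Moreover $T(\Gamma_\lambda)=S^2P$.

*Step 3: a chain of logarithmic length.* Let $\tau=\lceil\log_2\ell(g)\rceil$. For $0\le t\le\tau$, divide the rows into consecutive groups of $2^t$; the last group may be shorter. Obtain $\nu^t$ from $\nu$ by giving each row the length of the first row of its group. Obtain $\nu^{\tau+1}$ from $\nu^\tau$ by giving each group the length of the preceding group, and the first group full length.

We claim that $\lambda\subseteq\nu^{\tau+1}$. Let $(a,b)\in\lambda$ lie outside the first group, and let $a_0$ be the first row of the preceding group. The cells $(a_0,b),\dots,(a,b)$ belong to $\lambda$, and there are more than $\ell(g)$ of them. So one of them lies in $\nu$. Then $(a_0,b)\in\nu$, which proves the claim.

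Put $L_t=T(\Gamma_{\nu^t})$ and $p=\tau+1$. Each difference $\nu^{t+1}\setminus\nu^t$ is a union of rectangles $F_s\otimes H_s$, no two of which share a row or a column. The rows of such a rectangle form one group of $\nu^t$. Its columns fill the interval between the length of that group and the length of the preceding group (full length, for the first group).

Thus, in $\nu^t$, the rows of $F_s$ have equal length and the columns of $H_s$ have equal height. Arbitrary changes of basis within the $F_s$ and $H_s$ therefore preserve $\Gamma_{\nu^t}$. Each rectangle sits in a corner of $\nu^t$, so $\Gamma_{\nu^t}+\sum_s\Gamma_s$ is a staircase whenever the $\Gamma_s$ are. We let $T_s$ be the restriction of $T$. **Q.E.D.**

**Proof of Theorem 2.1.** Suppose that $L$ is not $k$-universal, so that none of its minors is. Let $g=\operatorname{spr}(L)\ge1$, and take the chain of Lemma 3.6. We construct subspaces $0=U_0\subseteq U_1\subseteq\dots\subseteq P$ with
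$$\dim(L_t/U_t)<\ell(k+2),\qquad\dim U_{t+1}-\dim U_t\le\Delta(k), \tag{3.5}$$
where $\Delta$ is an absolute polynomial.

Given $U_t$, apply Lemma 3.5 in $P/U_t$ with $J=L_t/U_t$. It shows that $\operatorname{cov}(L_{t+1}/U_t)\le q$, with $q$ polynomial in $k$. After contracting at most $q$ further dimensions, the image of $L_{t+1}$ has dimension at most $q$.

As long as this dimension is at least $\ell(k+2)$, Lemma 3.3(a) and Corollary 3.1 provide a nonzero element of rank less than $(k+2)q$. Contracting its range lowers the dimension. So (3.5) holds with $\Delta(k)=q+(k+2)q^2$. The bound on $\dim J$ is restored in every round, so the same $\Delta$ serves for all $t$.

For $t=p$, the first inequality in (3.5) says that $g-\dim U_p<k+2$. Hence
$$g\le(2\log_2g+2)\,\Delta(k)+k+1 .$$
This implies $g<k^\alpha$ for all $k\ge2$, with an absolute constant $\alpha$. **Q.E.D.**

## 4 Limiting behavior

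We now show that each minor is realized by extreme choices of the right hand side and the objective, while the constraint matrix stays fixed.

Let $L'\subseteq\mathcal S^k$ be a minor of $L\subseteq\mathcal S^n$. Split the operations into steps that remove one dimension each. There is a basis of $\mathbb R^n$ in which the steps remove the coordinates $n,n-1,\dots,k+1$, in this order. To find it, work backwards: after a contraction, lift the basis and append the contracted vector; after a restriction, append any vector outside the hyperplane.

Let $G$ be the matrix of this basis. Put $w_r=5^r$ if coordinate $r$ is contracted, $w_r=-5^r$ if it is removed by restriction, and $w_r=0$ for $r\le k$. The sign of $w_a+w_b$ is that of $w_{\max\{a,b\}}$. Therefore
$$L'=\{\text{leading }k\times k\text{ block of }X\mid GXG^{\rm T}\in L,\ X_{ab}=0\text{ whenever }w_a+w_b<0\}. \tag{4.1}$$

Let $\Pi X$ denote the leading $k\times k$ block of $G^{-1}XG^{-\rm T}$. For $t\ge1$ and $B',C'\in\mathcal S^k$, define $G_t=G\operatorname{diag}(t^{w_1},\dots,t^{w_n})$ and
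$$B_t=G_t\begin{bmatrix}B'&0\\0&I\end{bmatrix}G_t^{\rm T},\qquad C_t=G_t^{-\rm T}\begin{bmatrix}C'&0\\0&I\end{bmatrix}G_t^{-1}. \tag{4.2}$$
The matrix $B_t$ is affine in $B'$, with a linear part that does not depend on $t$, and $C_t$ does not depend on $B'$. So a perturbation of the right hand side remains a perturbation of the right hand side, of comparable size.

**Theorem 4.1** *Let $\mathcal K$ be a compact set of triples $(B',C',\mu)$ such that $\mu>0$ and $(B',C')$ is strictly feasible for $L'$. For large $t$ the data (4.2) are strictly feasible for $L$, and*
$$\Pi X_L(B_t,C_t,\mu)\longrightarrow X_{L'}(B',C',\mu)\qquad(t\to\infty)$$
*uniformly on $\mathcal K$, together with the derivatives of each order in $(B',C',\mu)$.*

*Moreover, there is an integer $\iota$, independent of the data, such that for each strictly feasible $(B',C')$,*
$$v_L(B_t,C_t)\longrightarrow v_{L'}(B',C')+\iota .$$
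*If $X_t$ is optimal for $(B_t,C_t)$, then the distance from $\Pi X_t$ to the optimal set for $(B',C')$ tends to zero.*

**Proof.** Substitute $X=G_t\tilde XG_t^{\rm T}$. The data become $\operatorname{diag}(B',I)$ and $\operatorname{diag}(C',I)$, the subspace becomes $L_t=G_t^{-1}LG_t^{-\rm T}$, and $\Pi X$ becomes the leading block of $\tilde X$.

Give the entry $(a,b)$ the weight $w_a+w_b$. Passing from $L_1$ to $L_t$ multiplies this entry by $t^{-w_a-w_b}$. A basis of $L_1$ in echelon form with respect to the weights shows that $L_t$ converges to the span $L_\infty$ of the lowest-weight components of the elements of $L_1$. Both $L_\infty$ and $L_\infty^\perp$ are direct sums of their intersections with the weight spaces.

The space of weight zero is the leading block. By (4.1) it meets $L_\infty$ in $L'$, and so it meets $L_\infty^\perp$ in $L'^\perp$. For $r>k$, the entry $(r,r)$ is the only one of weight $2w_r$. Hence $e_re_r^{\rm T}$ lies either in $L_\infty$ or in $L_\infty^\perp$. Put $x_r=\mu$ in the first case and $x_r=1$ in the second, and let $\iota$ count the indices of the second kind. Then
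$$\tilde X=\operatorname{diag}\big(X_{L'}(B',C',\mu),\,x_{k+1},\dots,x_n\big)$$
and $\mu\tilde X^{-1}$ are primal and dual feasible for $L_\infty$. So they form its central path.

Strict feasibility is an open condition on the subspace and the data. The central path equations have a nonsingular Jacobian [20, Section 3]. By the implicit function theorem, the central solution is smooth jointly in the subspace, the data and $\mu$. This proves the first assertion.

On any of these central paths the objective is within $n\mu$ of the optimal value. Letting first $t\to\infty$ and then $\mu\downarrow0$ gives the limit of the values.

Finally, orthogonality of $L_t$ and $L_t^\perp$ shows that an optimal pair $(\tilde X_t,\tilde Z_t)$ satisfies
$$\tilde X_t\bullet\tilde Z_t(1)+\tilde Z_t\bullet\tilde X_t(1)=n,$$
where $(\tilde X_t(1),\tilde Z_t(1))$ is the central pair at $\mu=1$. Thus $\tilde X_t$ stays bounded. Any limit point is feasible for $L_\infty$ and has value $v_{L'}(B',C')+\iota$. Its leading block is feasible for $L'$, and its other diagonal entries contribute at least $\iota$ to the value. So the leading block is optimal. **Q.E.D.**

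Combining this with Proposition 2.1 and Theorem 2.1, we obtain the statement announced in the introduction.

**Theorem 4.2** *Let $k\ge2$. Suppose that two instances with constraint matrix $A$ have unique, strictly complementary optimal pairs whose primal ranks differ by at least $k^\alpha$. Then the conclusions of Theorem 4.1 hold for $L=\operatorname{Ker}A$ and every subspace $L'\subseteq\mathcal S^k$, with $G$ and the weights depending only on $L$ and $L'$.*

The derivative $\partial X_L/\partial B$ is the pseudo projection studied in [20]. So every pseudo projection of order $k$ is a limit of blocks of pseudo projections of $A$. For instance, the central paths of the discontinuous Example 2 of [20], which has order 4, are limits of central paths for the constraints $\operatorname{diag}X=b$ of order 15.

We turn to complexity. An *operation* is an addition, subtraction, multiplication, division or comparison of real numbers. The *value problem* asks whether the optimal value of a strictly feasible instance is at most a given number $\gamma$.

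**Theorem 4.3** *Let $k\ge2$. Let $A$ be a rational constraint matrix of order $n$ with spread at least $k^{3\alpha}$, or let $A=\operatorname{diag}$ with $n\ge\ell(k+1)$. Suppose that the value problem for $A$ can be decided in $\theta$ operations for all real data. Then the value problem for all programs of order $k$ with integer data $(A',b',C',\gamma')$ can be decided in $\theta+n^{O(1)}$ operations. The algorithm calls the one for $A$ once, and uses built-in constants that depend only on $A$ and $k$.*

**Proof.** We use two facts from [2, Chapters 13 and 14]. Here "poly" means $n^{O(1)}$.

(i) A nonempty set in poly variables, given by sign conditions on integer polynomials of degree poly, contains a point with a real univariate representation of degree $2^{\rm poly}$.

(ii) Let a subset of $\mathbb R$ be defined by a formula with a bounded number of quantifier blocks and poly variables. Suppose that its integer polynomials have degrees at most $2^{\rm poly}$ and coefficients bounded by $\Omega^{2^{\rm poly}}$, where $\Omega\ge2$. Then its nonzero boundary points have absolute values between $\Omega^{-2^{\rm poly}}$ and $\Omega^{2^{\rm poly}}$.

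The zero-diagonal space of order $\ell(k+1)$ is a minor of $L$. For $A=\operatorname{diag}$ it is a restriction, and otherwise we use Theorem 2.1 and $\ell(k+1)\le k^3$. By (4.1), the bases that realize this minor with given weights are described by rank conditions. Fix one of them as in (i). Fix also rational choices of $f,E,F,H$ and of the map $h$ in the proof of Lemma 3.1, applied to the zero-diagonal space.

Given the input, Gaussian elimination yields $L'=\operatorname{Ker}A'$, a matrix $B'$ with $A'B'=b'$, and the subspace $h(L')$. It then yields $G$, the weights and $\iota$ for the minor $L'$ of $L$. This takes poly operations. Let $\Omega$ be the sum of the squares of the input numbers, plus an integer constant that exceeds 1 and bounds the integers describing $A$ and the fixed choices.

Write $v'=v_{L'}(B',C')$. By (ii), either $v'=\gamma'$ or $|v'-\gamma'|\ge\eta$, where $\eta=\Omega^{-2^{\rm poly}}$. Consider the set of $t\ge1$ for which (4.2) is strictly feasible and
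$$|v_L(B_t,C_t)-v'-\iota|<\eta/2 .$$
It contains all large $t$, by Theorem 4.1. Since $|w_r|\le5^n$, fact (ii) applies to this set, so it contains a number $t=\Omega^{2^{\rm poly}}$ with an exponent that depends only on $n$.

Repeated squaring computes $\eta$, $t$ and the powers $t^{w_r}$ in poly operations. Finally, $v'\le\gamma'$ if and only if $v_L(B_t,C_t)\le\gamma'+\iota+\eta/2$. **Q.E.D.**

## 5 Discussion

In linear programming, a combinatorial or random constraint matrix controls both sensitivity and complexity for all data. Theorems 4.2 and 4.3 show that, once the optimal rank can vary substantially, a semidefinite constraint matrix gives no such advantage over arbitrary programs of polynomially smaller order. In particular, consider an analogue of the results of Tardos or of Vavasis and Ye for the constraints $\operatorname{diag}X=b$, with a polynomial operation count. It would decide the value problem for all strictly feasible integer semidefinite programs in polynomially many operations.

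The results have three limitations. First, the realization of a minor is a limit in which the data become unbounded. It does not assert that an unstable feature of the smaller program, such as an exact discontinuity, is present at a finite value of $t$. Second, the numbers in Theorem 4.3 have exponential bit length, so that theorem concerns the arithmetic model only. Third, we treat one semidefinite block and make no claim about products of cones.

The exponent $\alpha$ given by our proof is large, and we have not tried to reduce it. It cannot be smaller than 2, because a generic matrix with $m=\lfloor N/2\rfloor$ has spread of order $n$ while $u(L)\le2\sqrt n$. We do not know whether a quadratic bound holds. By Corollary 2.1, the families of constraint matrices that exclude some minor are exactly those of bounded width. It is open whether the value problem for these families can be decided in polynomially many operations.

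## Appendix

**Example 1** *Diagonal constraints.*

Let $AX=\operatorname{diag}X$. No nonzero diagonal matrix annihilates the all-ones vector, so $r_-=1$. If $n\ge\ell(k+1)$, choose $a_1,\dots,a_n\in\mathbb R^{k+1}$ whose squares span $\mathcal S^{k+1}$. The range $E$ of the matrix with rows $a_i^{\rm T}$ has dimension $k+1$ and satisfies $L|E=0$. Thus $r_+\ge k+1$, and $L$ is $k$-universal by Lemma 3.1.

**Example 2** *Generic constraints.*

A generic $L$ of codimension $m$ is in general position with respect to fixed spaces $S^2E$ and $FV$. Therefore
$$r_+=\max\{e\mid\ell(e)\le m\},\qquad n-r_-=\max\{e\mid\ell(e)\le N-m\}.$$
For $m=\lfloor N/2\rfloor$ both maxima are at least $n/\sqrt2-2$. So the spread is at least $(\sqrt2-1)n-4$. A $k$-universal space has such a minor of order $k$, which proves the lower bound in Corollary 2.1.

For the lower bound in Proposition 2.2 we may assume, by duality, that $m\le N/2$. While the codimension exceeds twice the order, contract a fixed line. This replaces $(n,m)$ by $(n-1,m-n)$, keeps the space generic and preserves its dimension. We end with $(n',m')$ such that
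$$n'\ge n/2,\qquad \min\{m,n'\}\le m'\le2n'.$$
For this minor $r_-\le3$ and $r_+\ge\sqrt{2m'}-2\ge\sqrt p-2$. Lemma 3.1 gives $u(L)\ge\frac13\sqrt p-3$.

This order cannot be improved for any $L$. Taking minors increases neither the dimension nor the codimension. So $k$-universality forces $\ell(k)\le\min\{m,N-m\}$. Furthermore, by (4.1) the minors of order $k$ are the values of finitely many semialgebraic maps of $G$. They form a set of dimension at most $n^2$. The subspaces of $\mathcal S^k$ of dimension $\lfloor\ell(k)/2\rfloor$ form a manifold of dimension $\lfloor\ell(k)^2/4\rfloor$. Hence $\ell(k)\le2n$, and altogether $k\le2\sqrt p$.

**Example 3** *Large systems of width zero.*

Fixing a principal submatrix gives $L=UV$ for a subspace $U$. Here $r_-=r_+=n-\dim U$. Restrictions and contractions of $L$ have the same form, so $w(L)=0$. Both $m$ and $N-m$ can be of order $n^2$. Thus the spread in Theorem 2.1 cannot be replaced by a count of constraints and degrees of freedom.

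**Example 4** *The converse requires minors.*

Let $V=V_1\oplus V_2$ with $\dim V_1=\dim V_2=d$, and let $L=V_1V_2+L_1$ for an arbitrary $L_1\subseteq S^2V_1$. Every subspace of dimension $d+1$ meets both $V_1$ and $V_2$, so $r_+\le d$. Since $L\subseteq V_1V$, Example 3 and Lemma 2.1 give $r_-\ge d$. Hence $\operatorname{spr}(L)=0$, although $L|V_1=L_1$ is arbitrary. This is why Corollary 2.1 is stated for the width.
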